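\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\law}{\operatorname{law}}
\allowdisplaybreaks

\title{Dimension Reduction for Time Warping:\\ Sublogarithmic and Nearly Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random projections to $O(\eps^{-2}\log(nm))$ dimensions are known to preserve dynamic time warping distances among $n$ curves of complexity $m$. We determine how much of the $\log m$ term is needed. If the warping has slope at most $\lambda$, then $O(\eps^{-2}(\sqrt{\log m}+\log\lambda+\log n))$ dimensions suffice. Distances that are at least a constant fraction of the radius of the data are preserved up to a factor $(1\pm\eps)$, and smaller ones additively. No assumption is made on the shape of the curves. For fixed $\eps$, the bound is optimal up to a factor $O(\sqrt{\log\log m})$ in its first term, even among linear maps that depend on the input. The lower bound comes from a sequence of points that can be warped onto every rotated copy of itself. For piecewise linear surfaces we obtain $O(\eps^{-2}(\sqrt{\log m\log\lambda}+\log n))$ dimensions. Thus, for curves and surfaces alike, a sublogarithmic dependence on $m$ is possible exactly when $\lambda=m^{o(1)}$.
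\end{abstract}

\section{Introduction}

This paper asks how many dimensions a linear embedding needs in order to preserve dynamic time warping (DTW) distances between curves, and their analogues for surfaces.

The Johnson--Lindenstrauss (JL) lemma~\cite{JL} embeds $N$ points into $O(\eps^{-2}\log N)$ dimensions. A set of $n$ curves of complexity $m$ has $nm$ vertices. Ebbens, Lu and Munteanu~\cite{ELM} showed that the corresponding dimension $O(\eps^{-2}\log(nm))$ suffices for a general dissimilarity measure, in which a power of the distance between matched points is integrated and then minimized over a set of admissible traversals. Their embedding preserves the distance from every point of one curve to every point of another.

For long time series this is far more than the task requires. Only $\binom n2$ numbers have to be preserved, and each is an average along a traversal. The average along one \emph{fixed} traversal survives a projection to $O(\eps^{-2})$ dimensions. The difficulty is that the optimal traversal is chosen after the projection, among exponentially many, and can seek out the pairs that were contracted. We show that its gain is governed by how fast it may warp time. Bounds on this slope have been part of DTW since its early use in speech recognition~\cite{Ita,SC}. Under such a bound, the right dependence on $m$ turns out to be about $\sqrt{\log m}$.

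\subsection{Results}

A traversal $(\alpha,\beta)$ has \emph{slope at most $\lambda$} if $\alpha$ and $\beta$ are $\lambda$-bi-Lipschitz. Following~\cite{ELM}, for a nonempty set $\mcT$ of traversals we consider
\[
 d_q(\sigma,\tau)=\inf_{(\alpha,\beta)\in\mcT}\Big(\int_{[0,1]^\gamma}\|\sigma(\alpha(r))-\tau(\beta(r))\|^q\,dr\Big)^{1/q}.
\]
Curves are the case $\gamma=1$. Section~\ref{sec:prelim} gives the definitions and explains how discrete DTW is included. Throughout, $m,n,\lambda\ge2$ and $\eps,\delta\in(0,1/2)$.

\begin{theorem}\label{thm:upper}
Fix $\gamma\ge1$, and let $q\in[1,2]$ and $\Lambda\ge1$. Let $\sigma_1,\dots,\sigma_n\colon[0,1]^\gamma\to\R^d$ be surfaces of complexity at most $m$ in a ball of radius $R$, and let $\mcT$ consist of traversals of slope at most $\lambda$. Put $\kappa=1$ if $\gamma=1$ and $\kappa=\log\lambda$ otherwise. Let $S\in\R^{t\times d}$ have independent $\mathcal N(0,1/t)$ entries, where
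\[
 t\ge C_\gamma\,\eps^{-2}\big(\Lambda\sqrt{\kappa\log m}+\Lambda^2\log\lambda+\log(n/\delta)\big).
\]
Then, with probability at least $1-\delta$, all pairs $i<j$ satisfy
\[
 |d_q(S\sigma_i,S\sigma_j)-d_q(\sigma_i,\sigma_j)|\le\eps\max\{d_q(\sigma_i,\sigma_j),\,R/\Lambda\}.
\]
The same estimate holds simultaneously for the cost of every traversal in $\mcT$.
\end{theorem}

The error is thus a factor $(1\pm\eps)$ for all pairs at distance at least $R/\Lambda$. Section~\ref{sec:further} extends this to every finite $q$. For curves and constant $\Lambda$ and $\delta$, the target dimension is
\[
 O\big(\eps^{-2}(\sqrt{\log m}+\log\lambda+\log n)\big).
\]
Slopes up to $2^{\sqrt{\log m}}$ come at no extra cost, and $\lambda=m$ recovers the known bound. The last term is needed already for points, unless $\eps$ is polynomially small in $n$~\cite{AK}. Our second result accounts for the other two terms.

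\begin{theorem}\label{thm:lower}
There are constants $c,C,\eps_0>0$ with the following property. Let $q\in[1,2]$, $\eps\le\eps_0$, $m\ge\eps^{-C}$ and $2\le\lambda\le m$, and let $\mcT$ contain exactly the traversals of slope at most $\lambda$. There is a set of at most $(\eps^{-1}\log m)^C$ polygonal curves of complexity at most $m$ in the unit ball such that every linear map to $\R^t$ that preserves all their distances $d_q\ge1/2$ up to a factor $(1\pm\eps)$ has
\[
 t\ge c\,\eps^{-2}\sqrt{\frac{\log m}{\log(\eps^{-1}\log m)}}\,.
\]
If $\lambda\ge1/\eps$, the same statement holds with the bound $t\ge c\,\eps^{-2}\log\lambda$.
\end{theorem}

Some dependence on $\Lambda$ is unavoidable as well.

\begin{proposition}\label{prop:close}
Let $q\in[1,2]$, let $\mcT$ contain exactly the traversals of slope at most $2$, and let $\eps$ be a sufficiently small constant. There are $\log^{O(1)}m$ polygonal curves of complexity at most $m$ in the unit ball such that every linear map to $\R^t$ that preserves all their distances $d_q\ge c/\log^2m$ up to a factor $(1\pm\eps)$ has $t\in\Omega(\log m/\log\log m)$.
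\end{proposition}

\subsection{Related work}

\paragraph{Random projections for curves.}
Driemel and Krivo\v{s}ija~\cite{DK} studied projections of curves onto random lines. Meintrup, Munteanu and Rohde~\cite{MMRo} preserved the continuous Fr\'echet distance in $O(\eps^{-2}\log(nm))$ dimensions with an additive error, which Psarros and Rohde~\cite{PR} removed. The closest work is~\cite{ELM}, which introduced the general measure and extended this bound to it and to surfaces. That result has a purely relative error and allows arbitrary traversals. Theorem~\ref{thm:lower} shows that its dependence on $m$ is optimal in that generality. The terminal embeddings of~\cite{MRSS} also have a dimension logarithmic in $m$.

\paragraph{Below the JL bound.}
For some problems on point sets, fewer than $\log N$ dimensions suffice. Examples are $k$-means and $k$-median~\cite{MMRa}, and nearest neighbors in doubling sets~\cite{IN}. In our setting the points are arbitrary, and the saving comes from the geometry of the parameter domain.

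\paragraph{Origins of the tools.}
Bounding the bias of an adaptive choice by mutual information is an idea of Russo and Zou~\cite{RZ}. Our use of noisy Gaussian observations is inspired by stochastic localization~\cite{Eld,EM}. The lower bound discretizes Oliveira's coupling of Kac's random walk~\cite{Oli}. The idea of implementing a coupling by adjusting phases on nested time scales comes from de la Rue's construction of a loosely Bernoulli Gaussian system~\cite{dlR}. The net argument that handles all linear maps follows Larsen and Nelson~\cite{LN}.

\subsection{Technical overview}

\paragraph{Where the square root comes from.}
We follow a random point of the worst traversal down a dyadic subdivision of the parameter domain. Its position on the two curves takes $O(\log m)$ bits to describe, so it can bias $S$ by only that much. If this bias acts on one direction, it causes a squared error of order $(\log m)/t$, which is the known bound. We prevent this by removing a direction as soon as its local second moment exceeds a threshold $\theta$. About $1/\theta$ directions are removed, each contributing $1/t$, and the bias now contributes only $\theta(\log m)/t$. The two terms balance at $\theta=1/\sqrt{\log m}$.

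\paragraph{Finding the directions.}
The heavy directions depend on the traversal, and hence on $S$, so naming them exactly would leak too much information. We reveal only a noisy hint. Each hint either exposes a heavy direction or tells us something about the position of the random point. For curves, we show that the total information of the second kind is $O(\log\lambda)$ plus a constant per hint. This is why $\log\lambda$ enters additively.

\paragraph{The lower bound.}
We list the outcomes of $O(k^2)$ steps of a random walk on $SO(k)$ in lexicographic order, which gives a curve of complexity $2^{\tilde O(k^2)}$. A traversal can simulate a coupling of two such walks, and so it can match the curve to any rotated copy. We place two copies in orthogonal subspaces. After a projection, the best rotation correlates these subspaces by about $\sqrt{k/t}$, and the traversal finds this rotation.

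\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. The cube $[0,1]^\gamma$ carries the maximum norm, and $|A|$ is the volume of a subset $A$. The symbol $\log$ denotes the binary logarithm. Constants $c,C>0$ depend only on $\gamma$ and may change from line to line.

\paragraph{Curves and surfaces.}
A \emph{surface of complexity $m$} is a map $\sigma\colon[0,1]^\gamma\to\R^d$ that is affine on each of $m$ convex \emph{pieces} partitioning the cube. This covers polygonal curves and triangulated surfaces. We do not require continuity, so a sequence $p_1,\dots,p_m$ is a curve as well, namely the step function with $m$ equal steps.

\paragraph{Traversals.}
A \emph{traversal} is a pair $(\alpha,\beta)$ of orientation-preserving homeomorphisms of $[0,1]^\gamma$. It has \emph{slope at most $\lambda$} if $\alpha^{\pm1}$ and $\beta^{\pm1}$ are $\lambda$-Lipschitz. Its \emph{cost} is $\|\sigma\circ\alpha-\tau\circ\beta\|_{L_q}$.

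Consider a discrete warping path with $T$ pairs in which every vertex occurs at most $\lambda$ times. Give each pair a time interval of length $1/T$, and run through each step at constant speed. This is a traversal of slope at most $\lambda$, and its cost is $T^{-1/q}$ times the usual $q$-DTW cost of the path. Theorem~\ref{thm:upper} controls every traversal, so it applies to discrete DTW with or without normalization by $T$.

\paragraph{Gaussian estimates.}
If $X$ is a standard Gaussian vector and $f$ is $1$-Lipschitz, then $\Pr[f(X)\ge\E f(X)+s]\le e^{-s^2/2}$; see~\cite{BLM}. With probability at least $1-2e^{-s^2/2}$, all unit vectors $w$ in a fixed $j$-dimensional subspace satisfy $|\|Sw\|-1|\le(\sqrt j+s)/\sqrt t$; see~\cite{DS}. As observed in~\cite{ELM}, the vectors $\sigma(x)-\tau(y)$ lie in $m^2$ subspaces of dimension at most $2\gamma+2$. A union bound gives
\begin{equation}\label{eq:plain}
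 \E\sup_{w=\sigma(x)-\tau(y)\ne0}\Big(\frac{\|Sw\|}{\|w\|}-1\Big)^2\le\frac{C\log m}{t}.
\end{equation}

\paragraph{Information.}
Relative entropy $\KL$ and mutual information $I$ are measured in nats. We use their chain rules, the data processing inequality, and the identity
\begin{equation}\label{eq:golden}
 \E\,\KL(\law(X\mid Y)\,\|\,\nu)=I(X;Y)+\KL(\law(X)\,\|\,\nu).
\end{equation}

\begin{theorem}[Talagrand~\cite{Tal}]\label{thm:T2}
A random vector $X$ whose relative entropy with respect to the standard Gaussian measure is $h$ can be coupled with a standard Gaussian vector $\tilde X$ so that $\E\|X-\tilde X\|^2\le2h$.
\end{theorem}

\begin{lemma}\label{lem:test}
Let $\sigma,\tau$ lie in the unit ball. Let $V=\phi\cdot(\sigma(x)-\tau(y))$, where $x$, $y$ and $\phi\in[0,1]$ are random. Let $Z$ be a random vector with $\E e^{c\langle Z,p\rangle^2}\le2$ for all fixed $p$ with $\|p\|\le1$. Then $\E\langle Z,V\rangle^2\le C(1+I(Z;x)+I(Z;y))$.
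\end{lemma}

\begin{proof}
Apply the variational inequality $\E_\mu f\le\KL(\mu\|\nu)+\ln\E_\nu e^f$, see~\cite{BLM}, to the joint law of $(Z,x)$ and the product of its marginals. It gives $c\,\E\langle Z,\sigma(x)\rangle^2\le I(Z;x)+\ln2$. The same holds for $\tau(y)$, and $\langle Z,V\rangle^2\le2\langle Z,\sigma(x)\rangle^2+2\langle Z,\tau(y)\rangle^2$.
\end{proof}

\section{Dimension reduction for traversals of bounded slope}\label{sec:upper}

Fix surfaces $\sigma,\tau$ of complexity at most $m$ in the unit ball. A \emph{displacement} is a function $v=\phi\cdot(\sigma\circ\alpha-\tau\circ\beta)$, where $(\alpha,\beta)$ has slope at most $\lambda$ and the weight $\phi\colon[0,1]^\gamma\to[0,1]$ is measurable. Put
\[
 \err(v)=\Big(\int\big(\|Sv(r)\|-\|v(r)\|\big)^2dr\Big)^{1/2}.
\]
We will derive Theorem~\ref{thm:upper} from the following estimate.

\begin{proposition}\label{prop:main}
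Let $0<D\le2$ and $k=D\sqrt{\kappa\log m}+\log\lambda$. Then $\E\sup_v\err(v)^2\le Ck/t$, where $v$ ranges over the displacements with $\|v\|_{L_2}\le D$.
\end{proposition}

If $\lambda>m$, this follows from~\eqref{eq:plain}, so assume $\lambda\le m$. Set $\theta=\kappa D^2/k$, and note that
\begin{equation}\label{eq:theta}
 \theta\log m\le k\qquad\text{and}\qquad 1\le D^2/\theta\le3\log m.
\end{equation}

\subsection{Preparing the instance}

The displacements form a separable subset of $L_2$, on which $\err$ is continuous. By monotone convergence it suffices to treat a finite family of them. Let $v$ be a maximizer in that family. From now on $v,\alpha,\beta,\phi$ are measurable functions of $S$. For a dyadic cube $Q$, let $s_Q$ be its side length and put
\[
 C_Q=\frac1{|Q|}\int_Qv(r)v(r)^T\,dr.
\]
We ignore the boundaries of cubes, which have measure zero.

\paragraph{The root.}
Let $J$ be minimal with $2^{\gamma J}\ge D^2/\theta$, and tile the domain by the dyadic cubes of side $2^{-J}$. On each tile place a copy of $\sigma$ and $\tau$, with values in a separate, orthogonal copy of $\R^d$. The Gaussian matrix on the direct sum consists of independent copies of $S$. On each tile use the maximizer for its own copy.

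This leaves $\E\err(v)^2$ unchanged and keeps $\|v\|_{L_2}\le D$. The complexity becomes $m'\le Cm\log m$. The matrix $C_{[0,1]^\gamma}$ is now block diagonal with blocks of trace at most $2^{-\gamma J}D^2$, so $\|C_{[0,1]^\gamma}\|\le\theta$. We keep the old notation for the new instance. For dyadic $Q$ and measurable $A$ we still have
\begin{equation}\label{eq:regular}
 \operatorname{diam}\alpha(Q)\le\lambda s_Q,\qquad|\alpha^{-1}(A)|\le\lambda^\gamma|A|,
\end{equation}
and for $\gamma=1$ the map $\alpha$ is still an increasing homeomorphism. The same holds for $\beta$. We use no other property of the traversal.

\paragraph{The leaves.}
Call the dyadic cubes of side $2^{-L}$ \emph{leaves}. A leaf $Q$ is \emph{bad} if $\alpha(Q)$ or $\beta(Q)$ meets more than one piece.

If a point $p$ of a convex piece is within distance $h$ of the complement of the piece, then one of the points $p\pm\gamma he_j$ lies outside the piece. Integrating along axis-parallel lines shows that such points have volume at most $2\gamma^2h$. By~\eqref{eq:regular}, the bad leaves therefore have total volume at most $4\gamma^2m'\lambda^{\gamma+1}2^{-L}$. Choose $L\in O(\log m)$ so that this is at most $1/m$. By~\eqref{eq:plain}, the bad leaves contribute $O(1/t)$ to $\E\err(v)^2$. We may thus set $\phi=0$ on them.

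\subsection{Exploring the projection}

Let $r$ be uniform in $[0,1]^\gamma$ and independent of $S$. Put $x=\alpha(r)$, $y=\beta(r)$ and $V=v(r)$. We have to bound $\E(\|SV\|-\|V\|)^2$. For the analysis, we reveal a sequence of items to an observer who knows neither $S$ nor $r$. The items revealed so far form the \emph{transcript}. It determines a current dyadic cube $Q\ni r$, initially the root, and orthonormal vectors $u_1,\dots,u_{i-1}\in\R^d$, initially none. Let $\Pi$ be the projection onto the orthogonal complement of these vectors.

\paragraph{Probes.}
A probe is one step of the Gram--Schmidt process on $Su_1,Su_2,\dots$. Suppose that it has produced $o_1,\dots,o_{i-1}\in\R^t$, where $i\le t$. The \emph{unexplored part} $\Gamma_i$ is the map $\sqrt t\,S$, restricted to $\{u_1,\dots,u_{i-1}\}^\perp$ and projected onto $\{o_1,\dots,o_{i-1}\}^\perp$. We write it in orthonormal bases determined by the transcript. It has $t_i=t-i+1$ rows.

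To \emph{probe} a unit vector $u_i$ in the range of $\Pi$, we put $\zeta_i=\Gamma_iu_i$ and $o_i=\zeta_i/\|\zeta_i\|$, let $\eta_i$ be the component of $\Gamma_i^To_i$ orthogonal to $u_i$, and reveal $X_i=(\zeta_i,\eta_i)$. By rotation invariance, for fixed $u_i$ the almost everywhere defined bijection
\begin{equation}\label{eq:split}
 \Gamma_i\mapsto(X_i,\Gamma_{i+1})
\end{equation}
takes the standard Gaussian measure to a product of standard Gaussian measures. Define
\[
 g_i=(\|\zeta_i\|-\sqrt{t_i})\,u_i+\eta_i.
\]
This is a $1$-Lipschitz function of $X_i$, with values in $\{u_1,\dots,u_{i-1}\}^\perp$. For $i>t$ a probe reveals nothing, and we set $t_i=0$, $o_i=0$ and $g_i=0$.

\begin{lemma}\label{lem:GS}
If $V$ lies in the span of the probed vectors $u_1,\dots,u_N$, then
\[
 t\,(\|SV\|-\|V\|)^2\le2\sum_{i=1}^N\langle g_i,V\rangle^2+8N.
\]
\end{lemma}

\begin{proof}
Each $Su_j$ lies in the span of $o_1,\dots,o_j$. Hence $\|SV\|^2=\sum_i\langle S^To_i,V\rangle^2$, and $\sqrt t\,S^To_i=g_i+\sqrt{t_i}\,u_i$. Also $\|V\|^2=\sum_i\langle u_i,V\rangle^2\le4$. The triangle inequality in $\R^N$ bounds the left-hand side by $\sum_i\langle g_i-(\sqrt t-\sqrt{t_i})u_i,V\rangle^2$. Finally, $(\sqrt t-\sqrt{t_i})^2\le t-t_i\le N$.
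\end{proof}

\paragraph{The process.}
The \emph{$\alpha$-window} of a cube $Q$ is the smallest closed box with corners in $(s_Q/\lambda)\mathbb Z^\gamma$ that contains $\alpha(Q)$. Its sides have length at most $2\lambda s_Q$. The $\beta$-window is defined in the same way. Let $H>0$ be a parameter. We repeat the following steps.
\begin{enumerate}
\item \emph{Descent.} While $\|\Pi C_Q\Pi\|\le\theta$ and $Q$ is not a leaf, replace $Q$ by its child containing $r$. Then reveal $Q$, its two windows, and whether $\|\Pi C_Q\Pi\|>\theta$. If not, leave the loop.
\item \emph{Hint.} Let $e$ be a top unit eigenvector of $\Pi C_Q\Pi$. Reveal $z=\sqrt H\,e+\omega$, where $\omega$ is a fresh standard Gaussian vector.
\item \emph{Probe.} Probe a top unit eigenvector of $\E[\Pi VV^T\Pi\mid\text{transcript}]$.
\end{enumerate}
Eigenvectors are chosen by a fixed measurable rule. Every round lowers the rank of $\Pi$, so the loop ends after a bounded number of rounds, and it ends at a leaf. We then reveal the pieces containing $\alpha(Q)$ and $\beta(Q)$, or two fixed pieces if $Q$ is bad. Their images span at most $2\gamma+2$ dimensions. After at most that many further probes, $V$ lies in the span of the probed vectors.

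Two properties hold after every revealed item.
\begin{itemize}
\item[(A)] Given $S$ and the transcript, $r$ is uniform in $Q$.
\item[(B)] $\|\Pi C_Q\Pi\|\le2^\gamma\theta$.
\end{itemize}
Property (A) holds because a descent is a stopping rule, and every item is a function of $S$, the earlier items, the current cube and fresh noise. Property (B) holds at the root. It persists because we pass to a child $Q'$ only when $\|\Pi C_Q\Pi\|\le\theta$, and $C_{Q'}\preceq2^\gamma C_Q$.

\subsection{Information revealed by the process}

Let $\bar N$ be the expected number of hints. The expected number of descents is $\bar N+1$, and that of probes is at most $\bar N+2\gamma+2$. The constants below do not depend on $H$.

Let $h_i$ be the relative entropy of the law of $X_i$, given the preceding transcript, with respect to the standard Gaussian measure.

\begin{lemma}\label{lem:biasS}
$\E\sum_ih_i\le C(\log m+\bar N\log\lambda)+H\bar N/2$.
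\end{lemma}

\begin{proof}
Let $K\ge0$ be the relative entropy of the law of the unexplored part, given the transcript, with respect to the standard Gaussian measure. Initially $K=0$. By~\eqref{eq:split} and the chain rule, a probe lowers $K$ by $h_i$ in conditional expectation. By~\eqref{eq:golden}, any other item raises $K$ in conditional expectation by at most its mutual information with $S$. It suffices to bound these increases.

For a hint, \eqref{eq:golden} bounds the mutual information by $\E\,\KL(\mathcal N(\sqrt He,I)\|\mathcal N(0,I))=H/2$. A descent by $j$ levels has at most $(2^j\lambda)^C$ outcomes, since the new cube lies in the old cube and the new windows lie within one grid step of the old windows. So a descent has entropy $O(\E j+\log\lambda)$, and the values of $j$ add up to $L$. The two pieces have entropy at most $2\ln m'$.
\end{proof}

This argument also shows inductively that $K$ is almost surely finite, so that $\zeta_i\ne0$ and the probes are well defined.

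For an item $Y$, let $\iota(Y)=I(Y;x)+I(Y;y)$, computed under the conditional law given the preceding transcript. Let $\mathcal I$ be the expected sum of $\iota(Y)$ over all hints and probes. The whole transcript reveals about $\gamma L$ bits of $x$. The next lemma says that the descents account for nearly all of them.

\begin{lemma}\label{lem:biasx}
$\mathcal I\le C(\kappa\bar N+\log\lambda)$.
\end{lemma}

\begin{proof}
We treat $x$; the argument for $y$ is the same. By (A) and~\eqref{eq:regular}, the density of $x$ given the final transcript is at most $\lambda^\gamma2^{\gamma L}$. Apply~\eqref{eq:golden} with Lebesgue measure as $\nu$. It shows that the mutual information between $x$ and the final transcript is at most
\begin{equation}\label{eq:total}
 \gamma L\ln2+\gamma\ln\lambda.
\end{equation}

Consider a descent from $Q$ to $Q'$. Let $W$ be the $\alpha$-window of $Q'$, and let $\pi$ be the law of $x$ given the preceding transcript. After the descent $x$ is known to lie in $W$. So the mutual information between the descent and $x$ is at least
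\[
 \E\ln\frac1{\pi(W)}=\E\ln\frac{|Q|}{|Q'|}-\E\ln F,\qquad\text{where }F=\frac{\pi(W)\,|Q|}{|Q'|}.
\]
We claim that $\Pr[F>s]\le A/s$ for all $s>0$, with $A=6$ if $\gamma=1$ and $A=(6\lambda^2)^\gamma$ otherwise. To see this, condition on $S$ as well. The possible cubes $Q'$ partition $Q$, and by (A) each has probability $|Q'|/|Q|$. Let $\mathcal B$ be the family of those with $F>s$, that is, with $|Q'|<\pi(W)|Q|/s$.

If $\gamma=1$, choose a subfamily whose windows have the same union and cover no point more than twice. The window of $Q'$ extends the interval $\alpha(Q')$ by at most $|Q'|/\lambda$ on each side, so its preimage has length at most $3|Q'|$. The preimages of the chosen windows cover all cubes in $\mathcal B$. These cubes therefore have total length at most $3\sum\pi(W)|Q|/s\le6|Q|/s$.

If $\gamma\ge2$, go through $\mathcal B$ in order of decreasing size and greedily choose cubes with pairwise disjoint windows. Every window of a cube in $\mathcal B$ then lies in the cube of side $6\lambda s_{Q'}$ concentric with the window of some chosen $Q'$. By~\eqref{eq:regular}, the preimage of this cube has volume at most $(6\lambda^2)^\gamma|Q'|$. The chosen cubes have total volume at most $|Q|/s$, which proves the claim.

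It follows that $\E\ln F\le1+\ln A\le C\kappa$. The terms $\ln(|Q|/|Q'|)$ add up to $\gamma L\ln2$. Hence the descents contribute at least $\gamma L\ln2-C\kappa(\bar N+1)$ to the mutual information bounded in~\eqref{eq:total}. By the chain rule, the other items contribute at most $\gamma\ln\lambda+C\kappa(\bar N+1)$. The lemma follows since $\kappa\le\log\lambda$.
\end{proof}

\subsection{Dimension reduction}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We first bound the number of hints, and then the error.

Condition on the transcript preceding a hint $z=\sqrt He+\omega$, and let $u$ be the vector probed next. The noise $\omega$ is independent of $(e,V)$, so (A) gives
\[
 \E\langle z,\Pi V\rangle^2\ge H\,\E[e^TC_Qe]\ge H\theta.
\]
Draw $\tilde\omega$ from the conditional law of $\omega$ given $z$, independently of everything else. Then $\tilde\omega$ is standard Gaussian and $\|z-\tilde\omega\|^2=H$. Lemma~\ref{lem:test} and data processing give $\E\langle\Pi\tilde\omega,V\rangle^2\le C(1+\iota(z))$. Given $z$, the vectors $\tilde\omega$ and $V$ are independent, so the choice of $u$ gives $\E\langle z-\tilde\omega,\Pi V\rangle^2\le H\,\E\langle u,V\rangle^2$. Together,
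\[
 H\theta\le C(1+\iota(z))+2H\,\E\langle u,V\rangle^2.
\]
Sum over the hints and take expectations. The probed vectors are orthonormal and $\E\|V\|^2\le D^2$. With Lemma~\ref{lem:biasx} we obtain
\[
 H\theta\bar N\le C_1(\kappa\bar N+\log\lambda)+2HD^2,
\]
where $C_1$ does not depend on $H$. Choose $H=2C_1\kappa/\theta$. Rearranging gives
\begin{equation}\label{eq:count}
 \kappa\bar N\le\log\lambda+4\kappa D^2/\theta\le5k.
\end{equation}

Now condition on the transcript preceding a probe $X_i$. Couple $X_i$ with a standard Gaussian $\tilde X_i$ as in Theorem~\ref{thm:T2}, drawing $\tilde X_i$ given $X_i$ independently of everything else. Let $\tilde g_i$ be computed from $\tilde X_i$ as $g_i$ is from $X_i$. Both vectors lie in the range of $\Pi$, so (A) and (B) give
\[
 \E\langle g_i-\tilde g_i,V\rangle^2\le2^\gamma\theta\,\E\|g_i-\tilde g_i\|^2\le2^{\gamma+1}\theta h_i.
\]
For $\|p\|\le1$, the variable $\langle\tilde g_i,p\rangle$ is a $1$-Lipschitz function of $\tilde X_i$ whose mean has absolute value at most $1$. By Gaussian concentration, Lemma~\ref{lem:test} applies to $\tilde g_i$. Using data processing again, we get
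\[
 \E\langle g_i,V\rangle^2\le C(1+\iota(X_i)+\theta h_i).
\]
Sum over the probes and apply Lemmas~\ref{lem:GS}, \ref{lem:biasS} and~\ref{lem:biasx}:
\[
 t\,\E(\|SV\|-\|V\|)^2\le C\big(\kappa\bar N+\log\lambda+\theta\log m+\theta\bar N\log\lambda+\theta H\bar N\big).
\]
Here $\theta H=2C_1\kappa$, and~\eqref{eq:count} gives $\theta\bar N\le5D^2\le20$. By~\eqref{eq:theta} and~\eqref{eq:count}, every term is $O(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Translate and scale so that the surfaces lie in the unit ball. Fix a pair $\sigma,\tau$ and put $D=1/\Lambda$. The supremum of $\err(v)$ over $\|v\|_{L_2}\le D$ is a $D$-Lipschitz function of $S$. By Proposition~\ref{prop:main} and Gaussian concentration, with probability at least $1-\delta/n^2$ it is at most
\[
 \sqrt{Ck/t}+D\sqrt{2\ln(n^2/\delta)/t}\le\eps D/2.
\]
Take a union bound over the pairs. Since weights can be scaled down, every displacement then satisfies
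\begin{equation}\label{eq:all}
 \err(v)\le\tfrac\eps2\max\{D,\|v\|_{L_2}\}.
\end{equation}

Consider any traversal in $\mcT$. Put $w=\sigma\circ\alpha-\tau\circ\beta$ and $M=\max\{D,\|w\|_{L_q}\}$. For $q=2$, the claim about its cost follows from~\eqref{eq:all} with $v=w$. For $q<2$, take $\phi=\min\{1,(M/\|w\|)^{1-q/2}\}$ and $s=2q/(2-q)$. Then $\|\phi w\|^2\le M^{2-q}\|w\|^q$ pointwise, so $\|\phi w\|_{L_2}\le M$. Moreover $\int\phi^{-s}=\int\max\{1,\|w\|^q/M^q\}\le2$. The triangle inequality and H\"older's inequality give
\[
 \big|\|Sw\|_{L_q}-\|w\|_{L_q}\big|\le\err(\phi w)\,\|1/\phi\|_{L_s}\le\eps M.
\]
The functions $a\mapsto a\pm\eps\max\{a,D\}$ are continuous and increasing, so the estimate passes to the infimum over $\mcT$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $\gamma=1$, $q\in[1,2]$, and $\mcT$ is the set of all traversals of slope at most $\lambda$. Let $P$ be a uniformly random orthogonal projection of rank $t$ in $\R^{2t}$.

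\subsection{From random projections to all linear maps}

\begin{lemma}\label{lem:reduce}
Let $\sigma,\tau$ be curves in the unit ball of $\R^{2t}$, and let $\Delta=d_q(\sigma,\tau)$. Suppose that
\begin{equation}\label{eq:hard}
 2\,\E\,d_2(P\sigma,P\tau)^2<(1-10\eps)\Delta^2.
\end{equation}
Then there are $O(\eps^{-1}t^2\log(t/(\eps\Delta)))$ orthogonal matrices $O_j$ such that no linear map to $\R^t$ preserves, up to a factor $(1\pm\eps)$, all distances $d_q(O_j\sigma,O_j\tau)$ and all distances from the constant curve $0$ to the constant curves $e_1,\dots,e_{2t}$.
\end{lemma}

\begin{proof}
Such a map $S$ has $\|S\|_F^2\le2t(1+\eps)^2$. Fix any $S$ in this Frobenius ball, and let $E$ be a $t$-dimensional space containing its rows. Let $U$ be uniform in the orthogonal group of $E$, acting as the identity on $E^\perp$. Then $\E\|SUw\|^2=\|S\|_F^2\|P_Ew\|^2/t$ for all $w$, where $P_E$ is the projection onto $E$.

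Let $O$ be a uniformly random orthogonal matrix. It has the same law as $UO$, and $O^TP_EO$ has the law of $P$. The expectation of an infimum is at most the infimum of the expectations. Averaging over $U$ first therefore gives
\[
 \E\,d_2(SO\sigma,SO\tau)^2\le2(1+\eps)^2\,\E\,d_2(P\sigma,P\tau)^2\le(1-8\eps)\Delta^2.
\]
By Markov's inequality, with probability at least $2\eps$ we have $d_2(SO\sigma,SO\tau)^2\le(1-6\eps)\Delta^2$. In that case $d_q(SO\sigma,SO\tau)\le(1-3\eps)\Delta$.

The Frobenius ball has an $(\eps\Delta/2)$-net of size $\exp(O(t^2\log(t/(\eps\Delta))))$. Take the stated number of independent copies of $O$. With positive probability, every net point contracts one of the pairs in this way. Replacing $S$ by a nearest net point changes each distance by at most $\eps\Delta$.
\end{proof}

We will verify~\eqref{eq:hard} for step functions. A function with $M$ steps becomes a polygonal curve of complexity at most $2M$ if each jump is replaced by a segment that is traversed in a short time. As this time tends to zero, both sides of~\eqref{eq:hard} converge, because the slope is bounded. So the strict inequality carries over to polygonal curves.

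\begin{lemma}\label{lem:block}
Let $k\le t$, and let $A$ be a $k\times k$ submatrix of $P$ with fixed, disjoint sets of row and column indices. Then $\E\|A\|_F\le Ck/\sqrt t$ and $\E\|A\|_*\ge ck^{3/2}/\sqrt t$.
\end{lemma}

\begin{proof}
The entry $P_{11}$ has law $\mathrm{Beta}(t/2,t/2)$. Given $P_{11}$, the rest of the first row is uniform on a sphere in $\R^{2t-1}$. Its squared radius $P_{11}(1-P_{11})$ has mean $t/(4t+4)$. Hence $1/(16t)\le\E P_{12}^2\le1/t$ and $\Pr[|P_{12}|>s]\le2e^{-cts^2}$. This proves the first bound.

For unit vectors $a,b$, the variable $a^TAb$ has the law of $P_{12}$. A union bound over $\frac14$-nets of size $9^k$ gives $\E\|A\|^4\le Ck^2/t^2$. H\"older's inequality for the singular values yields
\[
 k^2/(16t)\le\E\|A\|_F^2\le(\E\|A\|_*)^{2/3}\,(k\,\E\|A\|^4)^{1/3},
\]
which proves the second bound.
\end{proof}

\subsection{A sequence that warps onto all of its rotations}

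\begin{proposition}\label{prop:kac}
Fix $\eta\in(0,1)$. For $k\ge4$ there is a sequence $p_1,\dots,p_M\in\R^k$, which is a concatenation of orthonormal bases and has $\log M\in O_\eta(k^2\log(k/\eps))$, with the following property. For every $G\in SO(k)$ there is a permutation $\pi$ of $\{1,\dots,M\}$ such that
\begin{enumerate}
\item $\frac1M\sum_i\|p_{\pi(i)}-Gp_i\|^2\le\eta$, and
\item some warping path, in which every vertex occurs at most twice, has at most $\eps M$ pairs that are not of the form $(i,\pi(i))$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $T=\lceil k^2\ln(20/\eta)\rceil$, $N=\lceil\sqrt{20k/\eta}\,\rceil$ and $B=\lceil4T/\eps\rceil$. Let $\vartheta$ be the angle of $1/N$ of a full turn, and let $J_{ab}=e_ae_b^T-e_be_a^T$. For $U\in SO(k)$, let $\Sigma_0(U)=(Ue_1,\dots,Ue_k)$. The sequence $\Sigma_{j+1}(U)$ consists of one \emph{run} for each pair $a<b$. This run is the concatenation of the \emph{blocks}
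\[
 \Sigma_j\big(Ue^{\ell\vartheta J_{ab}}\big),\qquad\ell=0,1,\dots,BN-1.
\]
Our sequence is $\Sigma_T(I)$. Its length is $M=k\big(\binom k2BN\big)^T$.

\emph{The permutation.}
Let $\rho(X)$ be the distance from $X\in SO(k)$ to $I$ in the Riemannian metric induced by the Frobenius norm. It is invariant under conjugation and satisfies $\|X-I\|_F^2\le\rho(X)^2\le10k$. Moreover, $X=e^Z$ for a skew-symmetric $Z$ with $\|Z\|_F=\rho(X)$. For skew-symmetric $Y$, the path $s\mapsto e^{sZ}e^{sY}$ has derivative $e^{sZ}(Z+Y)e^{sY}$. Hence
\begin{equation}\label{eq:path}
 \rho(Xe^Y)\le\|Z+Y\|_F.
\end{equation}

We match $\Sigma_j(U)$ to $\Sigma_j(U')$ recursively, starting with $U=U'=I$. For $j=0$ we match the vectors in order. For $j>0$, write $X=(GU)^TU'=e^Z$ as above. In the run of $(a,b)$, choose an integer $s$ with $|Z_{ab}+s\vartheta|\le\vartheta/2$, and match block $\ell$ to block $\ell+s'$ modulo $BN$, where $s'=s\bmod N$.

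For every matched pair of blocks, the new value $X'$ of $X$ is conjugate to $Xe^{s\vartheta J_{ab}}$. By~\eqref{eq:path},
\[
 \rho(X')^2\le\rho(X)^2-2Z_{ab}^2+20/N^2.
\]
Since $\sum_{a<b}2Z_{ab}^2=\rho(X)^2$, the average over all blocks is at most $\big(1-1/\binom k2\big)\rho(X)^2+20/N^2$. After $T$ levels, the average of $\rho^2$ is at most
\[
 10k\,e^{-T/k^2}+10k^2/N^2\le\eta k.
\]
At the last level, $\sum_a\|U'e_a-GUe_a\|^2=\|X-I\|_F^2$. This proves the first item.

\emph{The warping path.}
In each run, follow the matching recursively for the blocks $s'\le\ell<BN-2s'$. Match the first $s'$ blocks of the first sequence to the first $2s'$ blocks of the second, and the last $2s'$ blocks to the last $s'$ blocks. In both cases, use every vertex on the shorter side twice. The number of these exceptional pairs is at most $4/B$ times the length of the run. Over all levels there are at most $4TM/B\le\eps M$ of them.
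\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, first bound]
Let $t\ge k\ge4$. Let $\sigma$ and $\tau$ be copies of the sequence from Proposition~\ref{prop:kac} in two orthogonal $k$-dimensional coordinate subspaces of $\R^{2t}$. Every traversal has cost $\sqrt2$, so $\Delta^2=2$.

Let $A$ be the corresponding off-diagonal block of $P$. By the singular value decomposition, some $G\in SO(k)$ has $\operatorname{tr}(AG)\ge(1-2/k)\|A\|_*\ge\|A\|_*/2$. Let $\pi$ be the permutation for $G$. Since $\frac1M\sum_ip_ip_i^T=I/k$, the Cauchy--Schwarz inequality gives
\[
 \frac1M\sum_ip_i^TAp_{\pi(i)}\ge\frac{\|A\|_*}{2k}-\|A\|_F\sqrt{\frac\eta k}.
\]
By Lemma~\ref{lem:block}, the right-hand side has expectation at least $c_1\sqrt{k/t}$ if $\eta$ is a small enough constant.

Now use the warping path for $\pi$. It has at least $M$ pairs, and each exceptional pair has squared distance at most $2$. Every fixed unit vector $w$ has $\E\|Pw\|^2=1/2$, and $\pi$ is a permutation. Therefore
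\[
 \E\,d_2(P\sigma,P\tau)^2\le1-2c_1\sqrt{k/t}+2\eps.
\]
So~\eqref{eq:hard} holds for $t=\lfloor c_1^2k/(49\eps^2)\rfloor$, and $t\ge k$ if $\eps_0$ is small. Finally, $2M\le m$ holds for some $k\in\Theta\big(\sqrt{\log m/\log(\eps^{-1}\log m)}\big)$, and $m\ge\eps^{-C}$ ensures $k\ge4$. Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\subsection{Large slopes and small distances}

Both remaining bounds use the same choice of signs. Let $K\le t$, and number the coordinates of $\R^{2t}$ from $0$. Put $a=\E|P_{01}|$, which is $\Theta(1/\sqrt t)$ by Lemma~\ref{lem:block}, and let $w=-\sum_{j=1}^K\operatorname{sign}(P_{0j})e_j$. Replacing $P$ by $I-P$ preserves its law and negates $w$, so $\E\,w^TPw=K/2$. Consequently, for all $h>0$,
\begin{equation}\label{eq:signs}
 2\,\E\|P(he_0+w)\|^2=h^2+K-4hKa.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, second bound]
Let $K=\lfloor\log\lambda\rfloor-1$ and $\sigma=0$. Let $\tau$ list the $2^K$ unit vectors $(\sqrt Ke_0\pm e_1\pm\dots\pm e_K)/\sqrt{2K}$, so that $\Delta=1$. Take $\alpha$ to be the identity. Let $\beta$ run at speed $\lambda$ through all steps except the one with the signs of $w$, and spend the remaining time on that step. This traversal has slope at most $\lambda$. By~\eqref{eq:signs} with $h=\sqrt K$,
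\[
 2\,\E\,d_2(P\sigma,P\tau)^2\le1-2a\sqrt K+2/\lambda.
\]
Since $\lambda\ge1/\eps$, inequality~\eqref{eq:hard} holds for some $t\in\Theta(K/\eps^2)$, and Lemma~\ref{lem:reduce} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:close}]
Let $t=K$ be large and $h=1/(2a)\in\Theta(\sqrt K)$. Let $\varrho$ be the probability distribution on $\{-K^2,\dots,K^2\}$ proportional to $e^{-|j|/(10K)}$. The curve $\sigma$ visits the points $z\in\{-K^2,\dots,K^2\}^K$ of $\operatorname{span}(e_1,\dots,e_K)$ in lexicographic order, and stays at $z$ for time $\prod_j\varrho(z_j)$. Let $\tau=\sigma+he_0$. Then $d_q(\sigma,\tau)=h$.

We define an increasing homeomorphism $\psi$ of $[0,1]$ one coordinate at a time. Suppose that two intervals, in each of which $z_1,\dots,z_{j-1}$ are fixed, have been matched. If $w_j=1$, map the first value of $z_j$ linearly onto the first two values, and the last two values linearly onto the last one. Call these parts exceptional. Match every other value $z_j$ to $z_j+1$ and recurse. The case $w_j=-1$ is symmetric. After the last coordinate, use linear maps.

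Neighboring values of $\varrho$ differ by a factor $e^{1/(10K)}$, and $2e^{1/10}<3$. So all slopes of $\psi$ lie in $[1/3,3]$. Setting $r=(s+\psi(s))/2$, $\alpha(r)=s$ and $\beta(r)=\psi(s)$ defines a traversal of slope at most $2$. Outside the exceptional parts, $\tau\circ\beta-\sigma\circ\alpha=he_0+w$. The exceptional parts take time $O(Ke^{-K/10})$, and all distances are $O(K^{5/2})$. By~\eqref{eq:signs},
\[
 2\,\E\,d_2(P\sigma,P\tau)^2\le h^2-K+o(1)\le(1-c)h^2.
\]
Scaling into the unit ball gives $\Delta\in\Omega(K^{-2})$. There are $(2K^2+1)^K$ steps, so we can take $K\in\Theta(\log m/\log\log m)$. Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

All three constructions extend to $\gamma\ge2$, by letting the surfaces depend only on their first parameter.

\section{Further Considerations}\label{sec:further}

\paragraph{Extension to $q>2$.}
For fixed $q\in(2,\infty)$, all distances $d_q\ge R/\Lambda$ are preserved up to a factor $(1\pm\eps)$ if $\Lambda$ is replaced by $\Lambda^{q/2}$ in the dimension bound of Theorem~\ref{thm:upper}. The constant now depends on $q$ as well.

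For the contraction bound, let $R=1$ and use~\eqref{eq:all} with $D=2(2\Lambda)^{-q/2}$. Let $w=\sigma\circ\alpha-\tau\circ\beta$ have cost $b\ge1/\Lambda$, and take $\phi=(\|w\|/2)^{q/2-1}$. Then $\|\phi w\|_{L_2}\ge D$, so~\eqref{eq:all} gives $\int(\|Sw\|-\|w\|)^2\|w\|^{q-2}\le\eps^2b^q$. The inequalities of H\"older and Cauchy--Schwarz yield
\[
 \|Sw\|_{L_q}\,b^{q-1}\ge\int\|Sw\|\,\|w\|^{q-1}\ge(1-\eps)b^q.
\]
For the dilation bound, fix one nearly optimal traversal and an even integer $s\ge q$ in $[\eps t/2,\eps t]$. Minkowski's integral inequality gives $\E\|Sw\|_{L_q}^s\le b^s\,\E\|Se_1\|^s\le b^s(1+s/t)^{s/2}$. By Markov's inequality, the projected cost exceeds $(1+\eps)b$ with probability $e^{-\Omega(\eps^2t)}$. It remains to rescale $\eps$.

\paragraph{Algorithmic considerations.}
The embedding is the usual Gaussian matrix, and the exploration in Section~\ref{sec:upper} occurs only in the analysis. Existing algorithms therefore run unchanged on the projected curves. Since all traversal costs are preserved, an optimal traversal of the projected curves is nearly optimal for the original ones. For constant $\eps$, $\delta$ and $\Lambda$, and for $n,\lambda\in m^{o(1)}$, a factor $2^{O(t)}$ in a running time becomes $m^{o(1)}$, where the previous bound gave $m^{O(1)}$.

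\section{Conclusion}

For fixed accuracy and constant $\Lambda$, linear dimension reduction for time warping with slope $\lambda\le m$ needs $\sqrt{\log m}+\log\lambda+\log n$ dimensions, up to a constant factor and a factor $\sqrt{\log\log m}$ in the first term. We do not know whether the latter factor belongs in the answer. We have also not determined the exact dependence on $\Lambda$, or whether $\log\lambda$ enters additively for surfaces. Finally, our lower bounds concern linear maps, and it is open whether nonlinear maps of the vertices can do better.

\end{document}
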